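\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\Co}{\operatorname{Co}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\pat}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\boxend}{\hfill\ensuremath{\Box}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}{Problem}
\newtheorem{assump}{Assumption}

\title{Jump-Free Containment References from Bounded Reports: Possible in the Plane, Impossible in Space Without Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks which point of the convex hull of a set of indistinguishable leaders a network of followers should track when their observations overlap and switch arbitrarily. The objective is a jump-free reference: a point of the hull that is a function of the current observations and is Lipschitz in the Hausdorff distance between the observed sets. In the plane, a classical rule gives one from four numbers per agent. We prove that in dimension three and higher, an agent that observes $n$ leaders and describes them by a piecewise continuous report, without hearing from the others, must use at least $n$ real numbers. With fewer, every reference misses the hull or violates the Lipschitz bound by a fixed fraction of the size of the scene. Next, we show that feedback removes this obstruction. In every dimension $d$, we construct a jump-free reference that is computed by $2d+1$ sweeps of max-consensus, with a message length that depends only on $d$. It gives speed-limited followers a containment error that is independent of the number of leaders, their spread and the switching of the observations.
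\end{abstract}

\section{Introduction}
We determine how far the followers in a containment problem can compress their observations if the point that they track must not jump. Each follower sees some of the leaders, or none. The observations overlap, the leaders carry no identities, and a leader can pass from the view of one follower to that of another at any time. The followers should agree on a point in the convex hull of the observed leaders and follow it.

Containment laws with continuous communication are given in \cite{Ji,Cao,Nem}. For finite communication rates, Chung and Kia \cite{CK} reduce containment to an active version \cite{Pet} of dynamic average consensus \cite{Kia}. Each active follower replaces its observation by the centroid of the leaders that it sees, and the network tracks the average of these centroids. The messages are short, and the average lies in the hull. However, as \cite{CK} notes, under overlapping observations this point is not the centroid of the leaders. It depends on who sees whom, so it can jump across a fixed fraction of the hull while every leader stands still. These jumps enter the tracking error bound of \cite{CK}. It is natural to ask whether a better choice of the local signals, and of the rule that combines them, removes the jumps.

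In this paper, we show that the answer is different in the two spaces considered in \cite{CK}. In $\real^2$, four numbers per agent suffice (Lemma~\ref{lem:plane}). In $\real^3$ and beyond, no bounded number suffices: an agent that sees $n$ leaders must report at least $n$ numbers, which is within a factor $d$ of sending its raw data (Theorem~\ref{thm:main}). This holds for every reference that is a function of the current observations, for every report that is continuous on finitely many semialgebraic pieces and is formed without feedback, and for every way of combining the reports. It remains true if bounded jumps and a bounded distance from the hull are tolerated. The proof rests on a geometric fact: for any finitely many continuous functions on $\real^3$, there are two sets in distinct parallel planes on which each function has the same maximum.

Our next contribution is to show that the obstruction disappears once an agent may adapt its report to what it has heard. In every dimension, we construct a jump-free reference that takes a bounded number of max-consensus sweeps with messages of bounded length (Theorem~\ref{thm:feedback}). We then use it for containment control with no dwell time, assuming a common clock and a known bound on the network diameter (Theorem~\ref{thm:control}).

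Without communication constraints, Lipschitz choices of a point in a convex set are well known. The Steiner point is one, and others are given in \cite{Shv,FS}. The planar rule that we use is also known \cite{FS,Ber}. Duplicate-insensitive aggregation is studied in \cite{Nath}. Small summaries of a hull are given in \cite{AHV,Merge}, and constraints consensus \cite{NB} computes points such as the center of the smallest enclosing ball. These methods do not provide a Lipschitz point of the hull. The closest lower bounds are those on real-valued communication \cite{Abe} and on pooled representations of sets \cite{Wag,BH}. They concern a prescribed function, such as the centroid, or the class of all continuous functions. Here the designer may choose any point of the hull, so the bound must hold for all choices at once, and it is false in the plane. To our knowledge, Theorems~\ref{thm:main} and~\ref{thm:feedback} are new. Our proofs borrow a separation argument of Lawson \cite{Law}, the use of the Borsuk--Ulam theorem against continuous encoders \cite{DHM}, quadratic penalization from the theory of viscosity solutions \cite{CL}, and the farthest-point approximation of a point set \cite{BHP}.

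\section{Notations and Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean norm, $\ball$ for the closed unit ball of $\real^d$, and $e_1,\dots,e_d$ for the standard basis. The convex hull of $A$ is $\Co(A)$. The Hausdorff distance is $\dH$, and $\dH(\Co(A),\Co(A'))\le\dH(A,A')$. The width of a compact set $K$ along $u\in\real^d$ is
\[
w_K(u)=\max_{x\in K}\ip{u}{x}-\min_{x\in K}\ip{u}{x}.
\]
A map on a semialgebraic set is \emph{piecewise continuous} if there are finitely many polynomials such that the map is continuous on every set on which all of them have constant sign ($+$, $-$ or $0$). Equivalently, it is continuous on each member of a finite semialgebraic partition. We use the Borsuk--Ulam theorem \cite{Mat} in this form: a continuous map from the boundary of an $n$-dimensional box to $\real^m$, $m\le n-1$, takes equal values at two points that are symmetric about the center.

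Let $S$ be an $\real^d$-valued function on the nonempty compact subsets of $\ball$ that is continuous with respect to $\dH$. We write
\begin{equation}\label{eq:equiv}
A\sim A'\quad\text{if}\quad S(A\cup B)=S(A'\cup B)
\end{equation}
for all compact $B\subset\ball$, including $B=\emptyset$. By continuity, it is enough to test finite $B$. The next lemma says that this relation is always described by maxima of continuous functions. It is a special case of the theory in \cite{Law}, and we include a proof.

\begin{lem}\label{lem:rep}
There is a family $\FF$ of continuous real functions on $\ball$ such that $A\sim A'$ if and only if $\max_Af=\max_{A'}f$ for all $f\in\FF$.
\end{lem}
\begin{proof}
The relation $\sim$ is an equivalence relation. It is preserved by limits and by adding the same set to both sides. Let
\[
\cl A=\{p\in\ball: A\cup\{p\}\sim A\}.
\]
This set is compact, contains $A$, and grows with $A$. Adding finitely many of its points to $A$ does not change the class of $A$, so $A\sim\cl A$ by a limit. Hence $A\sim A'$ if and only if $\cl A=\cl A'$. Call $C$ \emph{saturated} if $\cl C=C$. Every set $\cl A$ is saturated.

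Let $C$ be saturated and let $O\supset C$ be open in $\ball$. Let $C^\delta$ be the closed $\delta$-neighborhood of $C$ in $\ball$. Then $\cl C^\delta\subset O$ for small $\delta$. Otherwise, points of $\cl C^\delta\setminus O$ would accumulate, as $\delta\to0$, at some $p\notin O$ with $C\cup\{p\}\sim C$, which forces $p\in C$. Thus $C$ has a saturated neighborhood inside $O$.

Fix $p\notin C$. Using this fact repeatedly, as in Urysohn's lemma, we obtain saturated sets $C_t$, for dyadic $t\in[0,1]$, such that $C_0=C$, $p\notin C_1$, and $C_t$ is a neighborhood of $C_s$ for $s<t$. The function $f(x)=\inf\{t:x\in C_t\}$, with $\inf\emptyset=1$, is continuous, vanishes on $C$, and equals $1$ at $p$. Let $\FF$ contain one such function for each pair $(C,p)$.

If $A\sim A'$ and $\max_Af<t$ for a dyadic $t\le1$, then $A'\subset\cl A\subset C_t$, so $\max_{A'}f\le t$. By symmetry, the two maxima agree. If $A\not\sim A'$, then after exchanging the sets if necessary there is $p\in A'\setminus\cl A$. The function of the pair $(\cl A,p)$ has maximum $0$ on $A$ and $1$ on $A'$.
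\end{proof}

\section{Problem Definition}\label{sec:problem}
Consider $N\ge2$ followers, also called agents. Agent $i$ observes a finite set $A^i\subset\real^d$ of leader positions, and it is passive if $A^i=\emptyset$. We call $\pat=(A^1,\dots,A^N)$ a \emph{pattern}, and we assume that its union $A=\bigcup_iA^i$ is nonempty. There is no bound on the number of leaders. A \emph{reference} is a function $R(\pat)\in\real^d$ of the pattern.

\begin{prob}[Jump-free reference problem]\label{prob}{\rm
Find a reference $R$, a \emph{gain} $\lambda\ge0$ and a \emph{defect} $e\ge0$ such that, for all patterns $\pat,\pat'$ with unions $A,A'$,
\begin{subequations}\label{eq:goal}
\begin{align}
\dist(R(\pat),\Co(A))&\le e,\label{eq:in}\\
\|R(\pat)-R(\pat')\|&\le\lambda\,\dH(A,A')+e.\label{eq:lip}
\end{align}
\end{subequations}
We call $R$ \emph{jump-free} if this holds with $e=0$.}\boxend
\end{prob}

Condition \eqref{eq:lip} is necessary if a follower of bounded speed is to stay near the reference. Indeed, suppose that $R$ changes by at most $V$ whenever the observed set moves by at most $v$ in $\dH$, however the leaders are reassigned to the agents. One can pass from $\pat$ to $\pat'$ in at most $1+\dH(A,A')/v$ such steps. So \eqref{eq:lip} holds with $\lambda=V/v$ and $e=V$.

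The following assumption says that one agent compresses its observation before it hears from the others.

\begin{assump}\label{as:report}{\rm
When $A^1=\{a_1,\dots,a_n\}$ has $n$ elements,
\[
R(\pat)=\Psi\big(\phi(a_1,\dots,a_n),A^2,\dots,A^N\big),
\]
where the \emph{report} $\phi$ is a piecewise continuous map from the $n$-tuples of distinct points to $\real^m$, and $\Psi$ is arbitrary.}\boxend
\end{assump}

Reports may contain moments, maxima of continuous functions, and positions of leaders selected by polynomial tests. Some regularity is needed, since an arbitrary map can store all the data in the digits of one number. The reference of \cite{CK},
\begin{equation}\label{eq:CK}
R(\pat)=\frac{1}{|\{i:A^i\neq\emptyset\}|}\sum_{i:A^i\ne\emptyset}\frac1{|A^i|}\sum_{a\in A^i}a,
\end{equation}
satisfies Assumption~\ref{as:report} with $m=d$ for every $n$. More generally, the assumption covers the steady state of any initialization-free consensus filter to which agent $1$ supplies $m$ piecewise continuous inputs and weights.

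In what follows, we first treat the plane. Then, we prove that compression is impossible for $d\ge3$. Lastly, we drop Assumption~\ref{as:report} and solve Problem~\ref{prob} in every dimension with short messages.

\section{Jump-Free References in the Plane}\label{sec:plane}
Let $d=2$. Each active agent reports the maxima of $\pm x_1$ and $\pm x_2$ over $A^i$. The componentwise maximum of these reports gives the smallest axis-parallel rectangle that contains $A$. Let $R(\pat)$ be its center. The following property is classical \cite{FS,Ber}.

\begin{lem}\label{lem:plane}
This reference is jump-free with gain $\sqrt2$.
\end{lem}
\begin{proof}
Each of the four maxima changes by at most $\dH(A,A')$, which gives \eqref{eq:lip}. For \eqref{eq:in}, let the rectangle be $[-\alpha,\alpha]\times[-\beta,\beta]$. If $0\notin\Co(A)$, some $u$ has $\ip{u}{a}>0$ for all $a\in A$. After reflecting the axes, $u_1,u_2\ge0$. A leftmost point of $A$ gives $-u_1\alpha+u_2\beta>0$, and a lowest point gives $u_1\alpha-u_2\beta>0$. These contradict each other.
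\end{proof}

For $d=3$, the center of the bounding box of $\{e_1,e_2,e_3\}$ is outside the hull. The next section shows that neither more directions nor nonlinear reports can repair this.

\section{Impossibility in Dimension Three and Higher}\label{sec:lower}
Let $\FF$ be any family of continuous real functions on $\ball$. A \emph{$k$-frame} of $\FF$ consists of a hyperplane $P$, points $a_1,\dots,a_k\in P$ in the interior of $\ball$, and functions $g_1,\dots,g_k\in\FF$ such that, for every $i$,
\begin{itemize}
\item[(F1)] $g_i(a_i)>g_i(a_j)$ for all $j\ne i$;
\item[(F2)] $g_i$ is not constant on any neighborhood of $a_i$ in $P$.
\end{itemize}
By (F1), there are disjoint open balls $U_i\subset\ball$ about the points $a_i$ with
\begin{equation}\label{eq:U}
\inf_{U_i}g_i>\sup_{U_j}g_i,\qquad j\neq i.
\end{equation}
To verify (F2), we use the following remark. If a path in $P$ passes from $g<\theta$ to $g>\theta$, then $g$ satisfies (F2) at the first point of the path where $g=\theta$.

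A $k$-frame describes $k$ leaders whose motions can be detected separately. The next lemma is the geometric core of the paper.

\begin{lem}\label{lem:core}
Let $d\ge3$, and suppose that the sizes of the frames of $\FF$ are bounded. Then there are two nonempty compact subsets of $\ball$, lying in distinct parallel hyperplanes, on which every $f\in\FF$ has the same maximum.
\end{lem}
\begin{proof}
If there is no $1$-frame, every $f\in\FF$ is constant along segments, hence constant, and any two points will do. Otherwise, take a frame of the largest size $k$ and balls $U_i$ as in \eqref{eq:U}. Choose coordinates in which $P=\real^{d-1}\times\{0\}$.

For an affine function $\xi$ on $P$, let $P_\xi$ be its graph, and call $(b,\xi(b))$ the \emph{lift} of $b\in P$. The affine functions form a $d$-dimensional space, on which we fix a Euclidean norm. By (F2), $g_i$ takes values on both sides of some number $c_i$ in $P\cap U_i$. Hence there are open balls $D_i^-,D_i^+$ of $P$ and $\delta>0$ such that, whenever $\|\xi\|\le2\delta$, the lifts of $D_i^\pm$ lie in $U_i$, with $g_i<c_i$ on the lift of $D_i^-$ and $g_i>c_i$ on the lift of $D_i^+$.

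For $\sigma=(b^-,b^+)\in D_i^-\times D_i^+$, consider the lift of the segment from $b^-$ to $b^+$. Let $T_i(\xi,\sigma)$ be its longest initial subsegment on which $g_i\le c_i$. This is a compact subset of $U_i\cap P_\xi$, and it stops before the lift of $b^+$. Fix $f\in\FF$ and put
\begin{equation}\label{eq:F}
F(\xi)=\max_{1\le i\le k}\ \max_{T_i(\xi,\sigma_i)}f.
\end{equation}

\emph{Step 1: $F(\xi)$ does not depend on $\sigma_1,\dots,\sigma_k$.} Suppose that it does. After renumbering, there are two choices $(\sigma_i)$ and $(\sigma_i')$, a number $\theta$, and a point $y\in T_1(\xi,\sigma_1)$ such that $f(y)>\theta$, while $f<\theta$ on every $T_i(\xi,\sigma_i')$.

The function $g_i$ exceeds $c_i$ at points of the lifted segment arbitrarily close to the end of $T_i(\xi,\sigma_i')$. So, just beyond this end, there is a point $x_i\in U_i\cap P_\xi$ at which $g_i$ satisfies (F2) in $P_\xi$ and
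\[
g_i(x_i)>c_i,\qquad f(x_i)<\theta.
\]
Now go from the start of $T_1(\xi,\sigma_1')$, through the lift of $D_1^-$, to the start of $T_1(\xi,\sigma_1)$, and then along that segment to $y$. This path lies in $U_1\cap P_\xi$, and $g_1\le c_1$ on it. Let $x_0$ be its first point with $f=\theta$. Then $f$ satisfies (F2) at $x_0$. Moreover, $f(x_0)>f(x_i)$ for $i\ge1$, and $g_1(x_1)>c_1\ge g_1(x_0)$. Together with \eqref{eq:U}, this shows that $x_0,x_1,\dots,x_k$ and $f,g_1,\dots,g_k$ form a $(k+1)$-frame in $P_\xi$, a contradiction.

\emph{Step 2: $F$ is upper semicontinuous.} Fix the $\sigma_i$. If $g_i>c_i$ at the lift of a point $b$, this remains true for nearby $\xi$. So, as $\xi'\to\xi$, all limit points of $T_i(\xi',\sigma_i)$ lie in $T_i(\xi,\sigma_i)$. The claim follows from the continuity of $f$.

\emph{Step 3: for every $\xi$, there is a spanning set of affine functions $\nu$ such that}
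\begin{equation}\label{eq:tilt}
F(\xi+t\nu)\ge F(\xi)\quad\text{if }t\in\real,\ \|\xi+t\nu\|\le2\delta.
\end{equation}
There is an index $i$ such that the maximum of $f$ on $T_i(\xi,\sigma)$ equals $F(\xi)$ for every $\sigma\in D_i^-\times D_i^+$. Otherwise, we could choose every $\sigma_i$ so as to make \eqref{eq:F} smaller, against Step~1. If $\nu$ vanishes at both points of $\sigma=(b^-,b^+)$, then $T_i(\xi+t\nu,\sigma)=T_i(\xi,\sigma)$, and \eqref{eq:tilt} follows.

It remains to see that these $\nu$ span, as $\sigma$ varies. Identify $\nu$ with its coefficient vector, so that $\nu(b)=\ip{\nu}{(b,1)}$. A vector $z\neq0$ orthogonal to all of them would lie in the span of $(b^-,1)$ and $(b^+,1)$ for all $b^\pm\in D_i^\pm$. Since $d\ge3$ and the balls are open, we can choose $b^-$ and then $b^+$ so that $z$, $(b^-,1)$ and $(b^+,1)$ are linearly independent. So there is no such $z$.

\emph{Step 4: $F$ is constant for $\|\xi\|<\delta$.} Take $\mu>2\max_\ball|f|/\delta^2$ and $\|\xi_0\|<\delta$. By Step~2, the function $F(\xi)-\mu\|\xi-\xi_0\|^2$ attains its maximum over $\|\xi\|\le2\delta$ at some $\xi_*$. By the choice of $\mu$, $\|\xi_*-\xi_0\|<\delta$, so $\xi_*$ is an interior point. If $\xi_*\ne\xi_0$, Step~3 gives a direction $\nu$ at $\xi_*$ that is not orthogonal to $\xi_*-\xi_0$. A small move along $\nu$ or $-\nu$ then reduces $\|\xi-\xi_0\|$ without reducing $F$, which is impossible. Hence $\xi_*=\xi_0$, that is,
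\[
F(\xi)-F(\xi_0)\le\mu\|\xi-\xi_0\|^2 .
\]
Exchanging $\xi$ and $\xi_0$ shows that $F$ has derivative zero throughout $\|\xi\|<\delta$.

Finally, the sets $\bigcup_iT_i(\xi,\sigma_i)$ and the number $\delta$ do not depend on $f$. Taking $\xi=0$, and then $\xi$ equal to a small nonzero constant, gives the two required sets.
\end{proof}

The dimension is used only in Step~3: a plane in $\real^3$ can be turned about a segment that it contains, whereas a line in $\real^2$ cannot. With Lemmas~\ref{lem:rep} and~\ref{lem:core} at hand, we can prove the main result.

\begin{thm}\label{thm:main}
Let $d\ge3$, $n\ge2$ and $\lambda\ge0$. Suppose that a reference $R$ satisfies Assumption~\ref{as:report} with $m\le n-1$. Then there is $c>0$ such that, for every $\rho>0$, conditions \eqref{eq:goal} with gain $\lambda$ and defect $c\rho$ cannot both hold on the patterns with $A\subset\rho\ball$ and $|A^1|=n$. In particular, $R$ does not solve Problem~\ref{prob} for any finite gain and defect.
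\end{thm}
\begin{proof}
Suppose, to the contrary, that for every integer $k\ge1$ there is $\rho_k>0$ for which \eqref{eq:goal} holds on these patterns with defect $\rho_k/k$.

\emph{A limiting rule.} For a finite $C\subset\ball$ with at least $n$ points, fix a pattern $\pat$ with union $\rho_kC$ and $|A^1|=n$, and put $S_k(C)=R(\pat)/\rho_k$. By \eqref{eq:lip}, another choice of the pattern changes this value by at most $1/k$. Moreover,
\begin{align*}
\dist(S_k(C),\Co(C))&\le1/k,\\
\|S_k(C)-S_k(C')\|&\le\lambda\,\dH(C,C')+1/k.
\end{align*}
A subsequence of $S_k$ converges on a countable dense family of sets, and hence on all these sets. Its limit $S$ is $\lambda$-Lipschitz. It extends to all nonempty compact subsets of $\ball$, with $S(C)\in\Co(C)$.

Let $\sim$ and $\FF$ be given by \eqref{eq:equiv} and Lemma~\ref{lem:rep}. Sets in distinct parallel hyperplanes have different values of $S$, so they are not equivalent. By Lemma~\ref{lem:core}, $\FF$ has arbitrarily large frames. Discarding points if necessary, take an $n$-frame, with balls $U_i$ as in \eqref{eq:U}. In each $U_i$, choose an affinely parametrized segment $a_i(t_i)$, $t_i\in[0,1]$, on which $g_i$ is not constant. For $t\in[0,1]^n$, let $a(t)=(a_1(t_1),\dots,a_n(t_n))$, and let $A(t)$ be the set of these points. By \eqref{eq:U},
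\begin{equation}\label{eq:read}
\max_{A(t)}g_i=g_i(a_i(t_i)).
\end{equation}
The set $E_i\subset(0,1)$ of parameters near which $g_i\circ a_i$ is not constant is infinite.

\emph{A box on which the report is continuous.} Substitute $\rho_ka(t)$ into the polynomials that describe the pieces of $\phi$. Let $p_k(t)$ be the product of those that do not vanish identically, scaled to have a coefficient vector of norm one. The degrees are bounded, so along a subsequence $p_k$ converges to a nonzero polynomial $p$. A nonzero polynomial cannot vanish on a product of infinite sets. Thus $p(t^*)\ne0$ for some $t^*\in\prod_iE_i$. Near $t^*$, we can choose a box $Q=\prod_i[t_i^-,t_i^+]$ on which $p$ has no zero and for which
\begin{equation}\label{eq:ends}
g_i(a_i(t_i^-))\ne g_i(a_i(t_i^+)),\qquad i=1,\dots,n.
\end{equation}
For large $k$, $p_k$ has no zero on $Q$ either. All the signs are then constant on $Q$, so $t\mapsto\phi(\rho_ka(t))$ is continuous there.

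\emph{The contradiction.} By the Borsuk--Ulam theorem, there are opposite boundary points $t^k,s^k$ of $Q$ with the same report. Let agent $2$ observe $\rho_kB$, for a finite $B\subset\ball$, and let the remaining agents be passive. Assumption~\ref{as:report} gives
\[
\|S_k(A(t^k)\cup B)-S_k(A(s^k)\cup B)\|\le2/k.
\]
Along a subsequence, $t^k$ and $s^k$ converge to opposite boundary points $t,s$, and the last inequality yields $A(t)\sim A(s)$. For some $i$, we have $\{t_i,s_i\}=\{t_i^-,t_i^+\}$. By \eqref{eq:read} and \eqref{eq:ends}, $g_i$ has different maxima on $A(t)$ and $A(s)$. This contradicts Lemma~\ref{lem:rep}.
\end{proof}

The order $n$ is sharp. With $m=dn$, the agent can send all positions, and the Steiner point of the hull is a jump-free reference. The constant $c$ depends on $R$ and $\lambda$, and the proof gives no value for it.

For schemes based on a single pass of max-consensus, even \eqref{eq:in} with $e=0$ is impossible, however the result is read out.

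\begin{cor}\label{cor:max}
Let $d\ge3$, and let $f_1,\dots,f_m$ be continuous real functions on $\ball$. There are two nonempty sets of at most $m$ points, in distinct parallel hyperplanes, on which each $f_l$ has the same maximum.
\end{cor}
\begin{proof}
By (F1), the functions in a frame are distinct, so frames have size at most $m$. Apply Lemma~\ref{lem:core}, and keep in each set one maximizer of each function.
\end{proof}

Condition \eqref{eq:lip} also compares sets of different sizes, as happens when two nearby leaders are seen as one. It therefore excludes the centroid of $A$. The next result shows that bounded reports fail even if we only compare teams of equal size. It covers the centroid.

\begin{cor}\label{cor:team}
Let $d\ge3$, and let $R(\pat)=S(A)$ depend only on the union and stay within a bounded distance of $\Co(A)$. Suppose that, with one $\lambda$ for all $M$,
\[
\|S(\{a_1,\dots,a_M\})-S(\{b_1,\dots,b_M\})\|\le\lambda\max_j\|a_j-b_j\|
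\]
for any two lists of $M$ distinct points. Then there is no $m$ for which Assumption~\ref{as:report} holds for every $n$.
\end{cor}
\begin{proof}
Suppose that there is such an $m$, and put $n=m+1$ and $q=n!$. Extend $S$ by continuity to finite multisets, which we write additively.

Fix $p\in\real^d$. Arbitrarily close to $(p,\dots,p)$, there is an open box of $n$-tuples on which the report is continuous and whose $n$ points range over disjoint sets. By the Borsuk--Ulam theorem, two different sets $A,A'$ from this box have the same report. Letting agent $2$ observe $A\cup B$ gives $S(A\cup B)=S(A\cup A'\cup B)$ for every finite $B$. Let the boxes approach $(p,\dots,p)$ along a sequence on which $j=|A'\setminus A|\in\{1,\dots,n\}$ is constant. We obtain
\[
S(B+n\{p\})=S(B+(n+j)\{p\}),
\]
first for sets $B$ that avoid $p$, and then for all multisets by continuity. As $j$ divides $q$ and $q\ge n$, all positive multiples of $q$ are interchangeable as multiplicities. Define $\bar S(A)=S(qA)$. Any two finite sets can be listed, with repetitions, in pairs at distance at most their Hausdorff distance. So $\bar S$ is $\lambda$-Lipschitz in $\dH$.

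For an $n$-tuple $a$ of distinct points, let $\delta(a)$ be the smaller of $1$ and half their least mutual distance. Let $\bar\phi(a)$ be the report on the $qn$ distinct points $a_i+(l/q)\delta(a)e_1$, $1\le l\le q$. This map is piecewise continuous. If $\bar\phi(a)=\bar\phi(a')$, then
\[
\|\bar S(A\cup B)-\bar S(A'\cup B)\|\le2\lambda
\]
for every finite $B$. To see this, let agent $2$ observe $q$ new points within distance $1$ of each point of $B$. Now choose a set $A_z$ for each value $z$ of $\bar\phi$. The reference $\bar S(A_{\bar\phi(a)}\cup A^2\cup\dots\cup A^N)$ satisfies Assumption~\ref{as:report} with $m=n-1$, and it satisfies \eqref{eq:goal} with a finite defect whenever $|A^1|=n$. This contradicts Theorem~\ref{thm:main}.
\end{proof}

\section{Jump-Free References with Feedback}\label{sec:feedback}
We now let the agents communicate in several stages. In a \emph{sweep}, all agents use a common finite list of functions, and they all learn the maximum of each function over $A$. If needed, they also learn the lexicographically largest maximizer. A sweep is one run of max-consensus, in which passive agents start from $-\infty$, so it is unaffected by overlaps. The list may depend on the results of earlier sweeps. We assume exact real arithmetic. In this section, $C$ denotes constants that depend only on $d$.

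Let $K=\Co(A)$ and $w=w_K$. Our rule cuts $K$ near its middle across a long coordinate direction, repeats this inside the slice, and averages over the possible directions. The ends of a slice are the values of linear programs. We replace these values by approximations that depend only on $K$, vary in a Lipschitz manner, and need only a bounded number of maxima.

A \emph{node} of depth $r$ is a list $(i_k,\xi_k,L_k)_{k\le r}$ with distinct coordinates $i_k$. It defines the slices $K_0=K$ and $K_k=K_{k-1}\cap\{x_{i_k}=\xi_k\}$. Let $l_k$ be the length of the range of $x_{i_k}$ on $K_{k-1}$. We require that
\begin{itemize}
\item[(N1)] $0<l_k\le L_k\le2l_k$;
\item[(N2)] $\xi_k$ lies in the middle half of that range;
\item[(N3)] every coordinate varies by at most $2L_k$ on $K_{k-1}$.
\end{itemize}
Fix a node, and renumber the coordinates so that $i_k=k$. We regard $\xi$ and every $s\in\real^r$ as vectors of $\real^d$ by appending zeros. For $j>r$, let $[b,t]$ be the range of $x_j$ on $K_r$, let $l=t-b$, and define
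\begin{equation}\label{eq:H}
H^\pm(s)=\max_{x\in K}\big(\pm x_j-\ip{s}{x-\xi}\big).
\end{equation}
Put $L_{\min}=\min_kL_k$, with $L_{\min}=\infty$ if $r=0$. By (N3), $l\le2L_{\min}$. For $\tau>0$, a \emph{$\tau$-grid} is a set $\Gamma=\prod_{k\le r}\gamma_k\mathbb Z$ with $\tau/2\le\gamma_kL_k\le2\tau$. The $0$-grid is $\real^r$.

\begin{lem}\label{lem:grid}
We have $l\le\min_sw(e_j-s)\le Cl$. Moreover, for every $\tau$-grid $\Gamma$:
\begin{enumerate}
\item[(i)] $\min_\Gamma H^+-t$ and $\min_\Gamma H^-+b$ lie in $[0,C\tau]$;
\item[(ii)] every minimizer $s$ of $H^\pm$ on $\Gamma$ satisfies $w(\pm e_j-s)\le C(l+\tau)$ and $\|s\|\le C(1+\tau/L_{\min})$;
\item[(iii)] if $\tau>0$, at most $C(1+\beta/\tau)^r$ points $s\in\Gamma$ satisfy $w(\pm e_j-s)\le\beta$.
\end{enumerate}
\end{lem}
\begin{proof}
The case $r=0$ is immediate. Let $p_k^\pm$ maximize $\pm x_k$ on $K_{k-1}$, and let $v_k=p_k^+-p_k^-$. By (N2), for every $x\in K_{k-1}$ there are a sign and $\alpha\in[1/4,1]$ such that
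\[
y=\alpha x+(1-\alpha)p_k^\pm\in K_k.
\]
So the maximum of a nonnegative affine function drops by a factor of at most $4$ from $K_{k-1}$ to $K_k$. Applying this to $\max_K\ip{s}{\cdot}-\ip{s}{x}$ gives
\begin{equation}\label{eq:central}
\max_{x\in K}\ip{s}{x-\xi}\ge4^{-r}w(s),\qquad s\in\real^r.
\end{equation}
If $z$ is the point of $K_k$ on the segment $[p_k^-,p_k^+]$, then
\[
x-z=\alpha^{-1}(y-z)-(\alpha^{-1}-1)(p_k^\pm-z).
\]
Hence $w_{K_{k-1}}(u)\le8w_{K_k}(u)+6|\ip{u}{v_k}|$, and so
\begin{equation}\label{eq:width}
w(u)\le8^r\Big(w_{K_r}(u)+\sum_{k\le r}|\ip{u}{v_k}|\Big),\qquad u\in\real^d.
\end{equation}

By (N1) and (N3), the matrix with rows $v_k/L_k$ has entries bounded by $2$. Its first $r$ columns form an upper triangular matrix with diagonal entries in $[1/2,1]$, whose inverse is bounded by $C$. For $s\in\real^r$, we have $w_{K_r}(s)=0$, so \eqref{eq:width} gives
\begin{equation}\label{eq:norm}
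\max_k|\ip{s}{v_k}|\le w(s)\le C\max_k|\ip{s}{v_k}|,
\end{equation}
and $\|s\|\le Cw(s)/L_{\min}$. Choosing the coordinates of a grid point in the order $r,\dots,1$ shows that every $s\in\real^r$ has a grid point $s'$ with $w(s-s')\le C\tau$. Counting in the same order proves (iii), since the difference of two of the points counted there has width at most $2\beta$.

Let $s^0\in\real^r$ solve $\ip{e_j-s^0}{v_k}=0$ for all $k$. Then $\|s^0\|\le C$, and $w(e_j-s^0)\le8^rl$ by \eqref{eq:width}. As $w(e_j-s)\ge w_{K_r}(e_j-s)=l$ for all $s$, the first claim follows. The function $x_j-\ip{s^0}{x-\xi}$ takes the value $t$ on $K$ and varies by at most $Cl$ there. By \eqref{eq:central},
\begin{equation}\label{eq:coercive}
H^+(s)\ge t-Cl+4^{-r}w(s-s^0).
\end{equation}
So the minima are attained. Clearly $H^+\ge t$. By \eqref{eq:central} and \eqref{eq:norm}, $\xi$ is interior to the projection of $K$ on $\real^r$. The largest value of $x_j$ above a point of this projection is a concave function of that point, and its supergradient $s$ at $\xi$ satisfies $H^+(s)=t$. Since $|H^+(s)-H^+(s')|\le w(s-s')$, we obtain (i). Then \eqref{eq:coercive} shows that minimizers have $w(s-s^0)\le C(l+\tau)$, which gives (ii). The proof for $H^-$ is the same, with $-s^0$ in place of $s^0$.
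\end{proof}

We can now define the rule. For $\tau>0$ and $\theta\in[0,1]$, let $\Gamma(\tau,\theta)$ be the $\tau$-grid with $\gamma_k=2^{\lfloor\theta+\log_2(\tau/L_k)\rfloor}$. Put
\begin{equation}\label{eq:tb}
t(\tau)=\!\int_0^1\!\min_{\Gamma(\tau,\theta)}\!H^+\,\mathrm d\theta,\quad
b(\tau)=-\!\int_0^1\!\min_{\Gamma(\tau,\theta)}\!H^-\,\mathrm d\theta,
\end{equation}
and $t(0)=t$, $b(0)=b$. The grids for $\tau$ and $\tau'$ differ on a set of $\theta$ of measure at most $r|\log_2(\tau/\tau')|$. There, by (i), the minima differ by at most $C\max(\tau,\tau')$. So $t(\cdot)$ and $b(\cdot)$ are Lipschitz on $[0,\infty)$, with a constant $C_1\ge1$ that depends only on $d$. With $\epsilon=1/(8C_1)$, the map
\begin{equation}\label{eq:fix}
\tau\mapsto\epsilon\,(t(\tau)-b(\tau))
\end{equation}
is a contraction of ratio $1/4$. Let $\tau_*$ be its fixed point, and set
\begin{equation}\label{eq:child}
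L^j=t(\tau_*)-b(\tau_*),\qquad\xi^j=\tfrac12\big(t(\tau_*)+b(\tau_*)\big).
\end{equation}
Then $l\le L^j\le l+L^j/4$, so $L^j\le4l/3$ and $\epsilon l\le\tau_*\le l$. Also, $\xi^j$ is within $C_1\tau_*/2\le l/12$ of the midpoint of $[b,t]$.

If $K_r$ is a single point, that point is the \emph{value} of the node. Otherwise, let $\Lambda=\max_{j>r}L^j>0$, and let the weights $\omega_j$ sum to one and be proportional to $\max(L^j-\Lambda/2,0)$. For each $j$ with $\omega_j>0$, append $(j,\xi^j,L^j)$ to the node. The estimates above show that this child satisfies (N1)--(N3). The value of the node is the $\omega$-weighted average of the values of its children. The recursion ends at depth at most $d$. Let $S(K)$ be the value of the empty node.

\begin{thm}\label{thm:feedback}
For every $d\ge1$, the reference $R(\pat)=S(\Co(A))$ is jump-free, with a gain $\lambda_d$ that depends only on $d$. All agents can compute it exactly in $2d+1$ sweeps, with messages whose number of real entries depends only on $d$.
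\end{thm}
\begin{proof}
By convexity and induction, the value of a node lies in its slice. So $S(K)\in K$.

\emph{The gain.} Fix $K$, and let $K'$ be a compact convex set with $\delta=\dH(K,K')$ sufficiently small, depending on $K$. We use primes for the quantities of $K'$. We first show, by induction on the depth, that every coordinate sequence reached for $K$ is also reached for $K'$, and that its data $\xi_k,L_k$ change by at most $C\delta$.

Suppose that this holds for a node, and let $0\le\tau\le2L_{\min}$. By (ii), the minimizers for both sets have norm at most $C$. On such vectors, $H^\pm$ changes by at most $C\delta$. So the minima over a common grid change by at most $C\delta$. In particular, this holds for $t$ and $b$. For $\tau>0$, the grids of $K$ and $K'$ differ on a set of $\theta$ of measure at most $C\delta/L_{\min}$, where by (i) the minima differ by at most $C(\tau+\delta)$. Hence
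\[
|t'(\tau)-t(\tau)|+|b'(\tau)-b(\tau)|\le C\delta.
\]
Apply this at $\tau=\tau_*\le2L_{\min}$. The contraction property of \eqref{eq:fix} gives $|\tau_*'-\tau_*|\le C\delta$. So $L^j$ and $\xi^j$ change by at most $C\delta$. If $\Lambda>0$, the weights change by at most $C\delta/\Lambda$, and positive weights stay positive. This completes the induction.

Next, we show, from the deepest nodes upward, that the value of every node reached for $K$ changes by at most $C\delta$. If $K_r$ is a point, the bounds on $\xi$, $t$ and $b$ show that all of $K_r'$ is within $C\delta$ of it. Otherwise, let $z_j,z_j'$ be the values of the children. The change is
\[
\sum_{\omega_j>0}\omega_j(z_j'-z_j)+\sum_{\omega_j'>0}(\omega_j'-\omega_j)z_j'.
\]
The first sum has norm at most $C\delta$ by induction. In the second, the coefficients sum to zero and are at most $C\delta/\Lambda$ in absolute value, and the points lie in $K_r'$, whose diameter is at most $C\Lambda$. So it also has norm at most $C\delta$.

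Thus the pointwise Lipschitz constant of $S$ is at most $C$ at every $K$. For arbitrary $K,K'$, apply this along the path $(1-\alpha)K+\alpha K'$, $\alpha\in[0,1]$, which has speed $\dH(K,K')$. We obtain $\|S(K)-S(K')\|\le C\dH(K,K')$.

\emph{The computation.} The first $d+1$ sweeps find a leader $q_0$ and then, for $k=1,\dots,d$, a leader $q_k$ farthest from the affine hull of $q_0,\dots,q_{k-1}$. They stop early if this distance is zero. Let $Z$ be the set of these leaders. In the Gram--Schmidt basis of the vectors $q_k-q_0$, the $k$th coordinate of $x-q_0$, $x\in K$, is at most that of $q_k-q_0$ in absolute value. Back substitution gives $x-q_0=\sum_k\alpha_k(q_k-q_0)$ with $|\alpha_k|\le2^{d-k}$. Hence
\[
w_Z\le w\le2^{d+1}w_Z.
\]

One more sweep is used for each depth $r=0,\dots,d-1$. There are at most $d!$ nodes of that depth, and all agents know their data. For each node and each new coordinate $j$, they compute $\tilde l=\min_sw_Z(e_j-s)$. By Lemma~\ref{lem:grid}, $\tilde l$ and $l$ agree within a factor $C$.

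If $\tilde l=0$, then $K$ lies in a known hyperplane $x_j=\ip{s}{x}+\text{const}$. This gives $t=b$ and $L^j=0$. If this happens for all $j>r$, the agents know the single point of $K_r$.

If $\tilde l>0$, then $\tau_*$ lies in a known interval $[\tilde l/C,C\tilde l]$. Only a bounded number of grids $\Gamma(\tau,\theta)$ occur for $\tau$ in this interval. By (ii), their minimizers are among the grid points with $w_Z(\pm e_j-s)\le C\tilde l$. By (iii) and the comparison of $w$ with $w_Z$, the number of these points is bounded. The sweep finds the maximum of $\ip{\pm e_j-s}{x}$ over $A$ for each of them. This determines \eqref{eq:tb} on the whole interval, and hence $\tau_*$ and \eqref{eq:child}. After the last sweep, every agent evaluates $S(K)$ locally.
\end{proof}

The auxiliary set $Z$ can change abruptly as the leaders move. It only tells the agents which grid points to examine, and $S(K)$ does not depend on it. We have not optimized the constants, which grow quickly with $d$.

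\section{Distributed Containment Control via Max-Consensus}\label{sec:control}
Let $A(k)$ be the set of observed leaders at communication step $k$, and suppose that
\begin{equation}\label{eq:speed}
\dH(A(k),A(k+1))\le v.
\end{equation}
This holds, for example, if every leader moves by at most $v$ per step and is always seen by some follower. The sets $A^i(k)$ may otherwise change arbitrarily. The followers share a clock and know a number $D$ such that information from any agent reaches every other agent within any $D$ consecutive steps. A connected graph of diameter at most $D$ has this property, and directed switching graphs are also allowed. A sweep then takes $D$ steps.

For $d=2$, use the reference of Lemma~\ref{lem:plane}, with $T=D$ and $\lambda=\sqrt2$. For $d\ge3$, use that of Theorem~\ref{thm:feedback}, with $T=(2d+1)D$ and $\lambda=\lambda_d$. At step $lT$, each agent stores its observation and starts the sweeps. At step $(l+1)T$, all agents know the reference $R_l$ of that sample. For $l\ge1$, let $y(k)$ move linearly from $R_{l-1}$ to $R_l$ as $k$ goes from $(l+1)T$ to $(l+2)T$. For $k\ge2T$, a follower with speed limit $V$ moves to
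\begin{equation}\label{eq:law}
x^i(k+1)=\operatorname*{argmin}_{\|x-x^i(k)\|\le V}\|x-y(k+1)\|.
\end{equation}

\begin{thm}\label{thm:control}
In this setting, let \eqref{eq:speed} hold and let $V>\lambda v$. Then, from any initial positions, after finitely many steps every follower satisfies $x^i(k)=y(k)$, moves by at most $\lambda v$ per step, and has
\[
\dist\big(x^i(k),\Co(A(k))\big)\le3vT.
\]
\end{thm}
\begin{proof}
Since the reference is jump-free, $\|R_l-R_{l-1}\|\le\lambda vT$. So $y$ moves by at most $\lambda v$ per step. By \eqref{eq:law}, the distance $\|x^i(k)-y(k)\|$ falls by at least $V-\lambda v$ per step until it reaches zero, where it stays. The point $y(k)$ is a convex combination of points of two hulls that are at most $3T$ steps old. By \eqref{eq:speed}, both points are within $3vT$ of $\Co(A(k))$, and hence so is $y(k)$.
\end{proof}

For demonstration, let two leaders rest at $0$ and $\rho e_1$. Follower $2$ sees both, follower $1$ sees them alternately, and the others are passive. The reference \eqref{eq:CK} alternates between $\rho e_1/4$ and $3\rho e_1/4$, so its increments grow with $\rho$ although no leader moves. Under \eqref{eq:law}, all followers come to rest at one point between the leaders.

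\section{Conclusion}
For indistinguishable leaders with overlapping observations, four numbers per agent give a jump-free containment reference in the plane. We proved that in dimension three and higher, piecewise continuous reports formed without feedback need at least one number per observed leader. We also showed that a bounded number of feedback stages restores bounded messages in every dimension, and gives containment under arbitrary switching. The lower bound concerns references that are functions of the current observations. It does not cover references that depend on the history of the observations, or leaders that broadcast identities.

\end{document}
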